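# Quadratically longer lookahead in polynomial time for filtering over positive channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential probability assignment (SPA) for the output of a discrete memoryless channel can be turned into a filter for its input. If the SPA is within relative entropy $\varepsilon$ per symbol of the true law, the known bound on the excess loss with lookahead $\ell$ has order $\sqrt{\ell\varepsilon}$. We ask how much further an efficient filter can go with black-box access to the SPA. For every channel with positive entries and linearly independent rows, we construct a randomized filter that makes $\mathrm{poly}(\ell)$ calls per symbol and uses lookahead $(1+o(1))\ell$. It asymptotically matches the Bayes-optimal filter with lookahead $\ell$ whenever $\ell\to\infty$ and $\varepsilon\sqrt\ell\to0$. For every nontrivial loss, in the worst case over sources, this condition on $\varepsilon$ is necessary even with unlimited computation and lookahead. With lookahead exactly $\ell$, we prove that $\varepsilon\ell^{2/3}\to0$ suffices. If positivity is weakened to the existence of one output reachable from every input, the first result holds under $\varepsilon\sqrt\ell\log\ell\to0$. The filter runs a short Gibbs sampler on a smoothed log-likelihood, and its analysis requires neither mixing nor stationarity.

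## 1. Discrete Filtering with Long Lookahead

Ding, Gorle, Jeong, Sagan and Weissman [1, Section 4], following Yan et al. [2], use next-symbol predictors such as the LZ78 transform as inexpensive denoisers. Their filter makes $O(\ell)$ calls to the predictor per symbol, and its guarantee is useful when $\ell\ll1/\varepsilon$. Bounds for growing lookahead are left for future work in [2].

The obstacle is that the filter compares the model's probabilities for strings that differ in one symbol. Over a window of length $\ell$, the log-probabilities may be wrong by about $\ell\varepsilon$. Once this exceeds a constant, the error can swamp the effect of a single symbol.

We show that, for positive channels, these single-symbol effects can still be recovered in polynomial time from a block of length $m$ whose model has relative entropy $o(\sqrt m)$ from the truth. With a vanishing fraction of extra lookahead, this extends the usable range to $\ell\ll1/\varepsilon^2$. We also show that no filter can go further.

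### 1.1 Background

**Notation and definitions.** Logarithms are natural. We write $H$ for the entropy of a random variable and $h$ for that of a probability mass function (PMF). The string $z_{-i}$ omits coordinate $i$, and $z^{i\to a}$ has that coordinate replaced by $a$.

A source $X^{n+\ell}$ with an arbitrary law passes through a known memoryless channel $\Pi(x,z)$, producing $Z^{n+\ell}$. All alphabets are finite, and the output alphabet $\mathcal Z$ has size $A$. Throughout, the rows of $\Pi$ are linearly independent, and $\Pi^\dagger$ is a fixed left inverse of $\Pi^\top$. The constant $C$ depends only on $\Pi$ and may change from line to line.

The loss $\Lambda(x,\hat x)$ lies in $[0,\Lambda_{\max}]$. It is *nontrivial* if no single $\hat x$ minimizes $\Lambda(x,\cdot)$ for every $x$.

**Definition 1.1 (Channel classes).** The channel has a *common output* if some symbol $*$ satisfies $\alpha\triangleq\min_x\Pi(x,*)>0$. It is *positive* if $\pi_{\min}\triangleq\min_{x,z}\Pi(x,z)>0$.

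Every positive channel has a common output. So does the erasure-type channel in the experiments of [1].

**Definition 1.2 (Accuracy and excess loss).** An SPA $Q$ is *$\varepsilon$-accurate* for a source if $D(P_{Z^{n+\ell}}\|Q_{Z^{n+\ell}})\le n\varepsilon$. A *call* returns $Q(\cdot\mid z^{j-1})$ for a chosen prefix. A filter has *lookahead* $\ell'$ if $\hat X_t$ uses no observation after time $t+\ell'$. Its *excess loss* is
$$\mathcal E\triangleq\frac1n\sum_{t=1}^n\mathbb E\Big[\Lambda(X_t,\hat X_t)-\Lambda\big(X_t,\hat X_t^{\rm opt}(Z^{t+\ell})\big)\Big],$$
where $\hat X_t^{\rm opt}$ is the Bayes estimator under the true source.

**The plug-in filter.** Given an estimate $b$ of the law of $Z_t$ conditional on the other observations, the standard decision rule [3] is
$$\hat X_t\in\arg\min_{\hat x}\sum_x\Lambda(x,\hat x)\,\Pi(x,Z_t)\,(\Pi^\dagger b)(x).\tag{1}$$
The filter of [1, 2] takes $b=Q_{Z_t\mid Z^{t-1},Z_{t+1}^{t+\ell}}$. For invertible $\Pi$, it satisfies $\mathcal E\le C\Lambda_{\max}\sqrt{(\ell+1)\varepsilon}$ [2, Theorem III.7]. No sharper analysis can extend the range of this filter.

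**Example 1.3 (A spurious parity check).** Take i.i.d. uniform bits, a binary symmetric channel with crossover $\beta\in(0,\frac12)$, Hamming loss, and $n$ a multiple of $\ell\ge2$. Under $Q$, let blocks of length $\ell$ be independent, have even parity with probability $1-\beta$, and be uniform given their parity.

The divergence per block is $-\frac12\log(4\beta(1-\beta))$, so $\varepsilon=O(1/\ell)$. The plug-in filter outputs the parity of the other symbols in the block, which is independent of $X_t$. Hence $\mathcal E=\frac12-\beta$.

### 1.2 Related Work

Verdú and Weissman [4] bound excess denoising loss by the *erasure divergence*, which presupposes accurate two-sided conditionals. Verdú [5] and Gorle and Weissman [6] express output relative entropy as an integral of excess estimation loss over a family of channels. These results do not give an efficient filter at one prescribed noise level. To our knowledge, no polynomial-time filter was known to work beyond $\ell\asymp1/\varepsilon$ under $\varepsilon$-accuracy alone.

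Several of our ingredients are borrowed.

- Time-averaged entropy dissipation is used as a substitute for mixing by Balasubramanian et al. [7].
- Random smoothing of an inexact oracle is standard in optimization; see [8].
- Lemma 2.4 is inspired by the integration by parts behind score matching [9].
- Lemma 2.5 uses the area theorem [10], in the manner of Montanari's pinning argument [11].
- The lower bound combines soft covering [12] with the normal approximation of channel coding [13]. The same square-root scale occurs for the output laws of good codes [14].

The main contribution is the polynomial-time procedure of Section 2, together with the proof that it reaches this scale.

## 2. Relaxation of a Probability Model

We first treat a single block. Let $X$ be an arbitrary random input of length $m$, let $Z$ be its output through a channel with a common output, and let $P$ be the law of $Z$. The goal is to estimate
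$$p_i\triangleq\Pr(Z_i=\cdot\mid Z_{-i}),\qquad 1\le i\le m.$$
We can evaluate a function $f=\log Q+\text{const}$, where $Q$ is a PMF on $\mathcal Z^m$. We assume $\max f-\min f\le B$ for a known $B\ge1$, and write $\Delta=D(P\|Q)$. Set
$$L=\begin{cases}\max\{1,\log(1/\pi_{\min})\}&\text{if $\Pi$ is positive},\\ \log((m+1)A)&\text{otherwise}.\end{cases}$$

### 2.1 Details of the Relaxation

Let $K$ be the Markov kernel that overwrites a uniformly chosen coordinate by $*$. Let $G$ be geometric on $\{0,1,\dots\}$ with mean $g$, and put $R=\mathbb E[K^G]$. Since $(g+1)R=\mathrm{Id}+gKR$,
$$g(\mathrm{Id}-K)R=gR(\mathrm{Id}-K)=\mathrm{Id}-R.\tag{2}$$

**Definition 2.1 (Relaxation).** Given $\rho\in(0,\frac12]$, set
$$g=\rho^6\sqrt m/L,\qquad k=\lceil g/\rho^2\rceil,\qquad M=L\sqrt m .$$

1. *Truncate.* Let $\tau=\lfloor f(Z)\rfloor-M$ and $f_\tau=\max\{f,\tau\}$.
2. *Smooth.* Let $U=Rf_\tau$, and define PMFs $b_i(a\mid y)\propto\exp U(y^{i\to a})$.
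3. *Relax.* Start from $Y^{(0)}=Z$. To obtain $Y^{(s+1)}$, choose $i$ uniformly and resample coordinate $i$ of $Y^{(s)}$ from $b_i(\cdot\mid Y^{(s)})$.
4. *Output.* Draw $s$ uniformly from $\{0,\dots,k-1\}$, and return $b_i=b_i(\cdot\mid Y^{(s)})$ for every $i$.

The sampler visits at most about $\sqrt m$ of the $m$ coordinates, so it is far from mixing.

### 2.2 Main Theoretical Results

**Theorem 2.2.** *In the setting above, let $\eta=(\Delta+\log(B+2))/g$. The output of the relaxation satisfies*
$$\frac1m\sum_{i=1}^m\mathbb E\|b_i-p_i\|_1^2\le C(\rho+\eta).$$
*The same bound holds if every value of $U$ is replaced by an average of $\lceil B^2m\rceil$ fresh samples.*

The theorem is trivial for $\eta>1$, so the three lemmas behind it assume $\eta\le1$. For the analysis, subtract the unknown constant from both $f$ and $\tau$, so that $f=\log Q$.

Let $J$ be an independent uniform index. Let $p_i^{(s)}$ be the true law of $Y_i^{(s)}$ given $(Y_{-i}^{(s)},\tau)$, and let $b_i^{(s)}=b_i(\cdot\mid Y^{(s)})$. Define
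$$\Phi=\mathbb E\big[-h(p_J)-\log p_J(*)\big],\qquad \xi_s=\mathbb E\,D\big(p_J^{(s)}\|b_J^{(s)}\big),$$
$$\Gamma_s=-H(Y^{(s)}\mid\tau)-\mathbb E\,U(Y^{(s)}).$$

First, the model's conditionals become correct for the relaxed string.

**Lemma 2.3.** *The sequence $\Gamma_s$ is nonincreasing, and*
$$\Gamma_0\le g\big(\Phi+C(\rho+\eta)\big),\qquad \frac1k\sum_{s<k}\xi_s\le C\rho^2.$$

*Proof sketch.* Step $s$ lowers $\Gamma_s$ by at least $\xi_s$. The total decrease is $O(g)$, while $k\ge g/\rho^2$.

Second, those conditionals are not much more confident than the true $p_i$.

**Lemma 2.4.** *For every $s\le k$,*
$$\mathbb E\big[\log b_J^{(s)}(Y_J^{(s)})-\log b_J^{(s)}(*)\big]\le\Phi+C(\rho+\eta).$$

*Proof sketch.* By (2), the left side is the mean of $(f_\tau-U)/g$. Because $Q$ is normalized, this is essentially at most $\Gamma_s/g$, however atypical $Y^{(s)}$ may be.

Third, the relaxed string still carries the information in $p_i$.

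**Lemma 2.5.** *For every $s\le k$, some conditional expectation $\bar p$ of $p_J^{(s)}$ satisfies*
$$\mathbb E\|\bar p-p_J\|_1^2\le C\rho^2,\qquad \mathbb E\,h(\bar p)\le\mathbb E\,h(p_J)+C\rho.$$

*Proof sketch.* Hide about $\rho^2\sqrt m$ random coordinates. This is few enough to be masked by the channel noise. It is also many enough that, by the area theorem, the sampler's edits have little effect on prediction.

Thus $p_J^{(s)}$ refines an approximation of $p_J$ without being much more confident. Strict convexity forces the two to be close. The full proofs are in Appendix A.

### 2.3 Computational Complexity

The procedure needs at most $(k+m)A$ values of $U$, and $k\le m$. The sampled version therefore evaluates $f$ a total of $O(B^2m^2)$ times, with $O(m)$ further operations per evaluation. It never needs the normalizing constant of $e^f$.

## 3. Applications to Discrete Filtering

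### 3.1 Bounding Excess Loss

We cut time into blocks of length $m$, relax each block conditionally on the observations around it, and apply (1). The resulting filters are given $\varepsilon$ and use nothing else about the source.

**Theorem 3.1 (Slightly longer lookahead).** *Let $\Pi$ have a common output, and let $1\le m\le\ell\le n$. There is a randomized filter with lookahead $\ell+m$, making $O(\ell^4\log^2(2\ell))$ calls per symbol, such that for every source and every $\varepsilon$-accurate $Q$,*
$$\mathcal E\le C\Lambda_{\max}u^{1/21},\qquad u\triangleq\frac{L\,(\ell\varepsilon+\log2\ell)}{\sqrt m}.$$

**Theorem 3.2 (The same lookahead).** *Let $\Pi$ be positive, and let $1\le\ell\le n$. There is a randomized filter with lookahead $\ell$, making $O(\ell^4\log^2(2\ell))$ calls per symbol, such that for every source and every $\varepsilon$-accurate $Q$,*
$$\mathcal E\le C\Lambda_{\max}\big(\varepsilon\ell^{2/3}+\ell^{-1/3}\log2\ell\big)^{1/14}.$$

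Both are proved in Appendix B.

### 3.2 Lower Bound

**Theorem 3.3.** *Let $\Pi$ have a common output, and let $\Lambda$ be nontrivial. There is an i.i.d. SPA $Q$ such that for every $w>0$ there is a $c>0$ with the following property. For all large $\ell$ and all multiples $n$ of $\ell$, every filter has $\mathcal E\ge c$ on some source for which $Q$ is $(w/\sqrt\ell)$-accurate. This includes randomized filters with unlimited computation and lookahead.*

*Proof sketch.* Use a random code whose log-size exceeds the mutual information of a block by a constant multiple of $\sqrt\ell$. Its output is within $O(\sqrt\ell)$ of i.i.d. in relative entropy, yet it can be decoded with probability bounded away from zero. The full proof is in Appendix C.

**Corollary 3.4 (The threshold).** *Let $\Pi$ be positive, let $\Lambda$ be nontrivial, and let $\varepsilon=\varepsilon_\ell$ with $\ell\to\infty$. The following are equivalent, where $\mathcal E\le o(1)$ is required uniformly over $n\ge\ell$, sources and $\varepsilon$-accurate SPAs.*

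1. *$\varepsilon\sqrt\ell\to0$.*
2. *Some randomized filter with $\mathrm{poly}(\ell)$ calls and operations per symbol and lookahead $(1+o(1))\ell$ has $\mathcal E\le o(1)$.*
3. *Some unrestricted filter has $\mathcal E\le o(1)$.*

*If $\Pi$ only has a common output, statement 2 holds whenever $\varepsilon\sqrt\ell\log\ell\to0$.*

*Proof.* Let $v$ be the value of $u$ at $m=\ell$. Under either sufficient condition, $v\to0$. Taking $m=\lceil v\ell\rceil=o(\ell)$ gives $u\le\sqrt v$, so Theorem 3.1 yields statement 2. Clearly 2 implies 3, and 3 implies 1 by Theorem 3.3. ∎

**Remark 3.5.** Some assumption on the channel is needed. For the ternary channel with $\Pi(x,z)=\frac12$ for $z\ne x$, and Hamming loss, every filter can be forced to have $\mathcal E\ge\frac13$ at $\varepsilon=40/\ell$ for large $\ell$. See Appendix C.

### 3.3 Discussion

The table summarizes the guarantees for positive channels.

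| Filter | Lookahead | Calls per symbol | Range with vanishing excess loss |
|---|---|---|---|
| Plug-in [1, 2] | $\ell$ | $O(\ell)$ | $\ell\ll\varepsilon^{-1}$ |
| Theorem 3.2 | $\ell$ | polynomial | $\ell\ll\varepsilon^{-3/2}$ |
| Theorem 3.1 | $(1+o(1))\ell$ | polynomial | $\ell\ll\varepsilon^{-2}$ |
| Best possible | unlimited | unlimited | $\ell\ll\varepsilon^{-2}$ |

We do not know whether polynomial time reaches $\varepsilon^{-2}$ with lookahead exactly $\ell$, or whether the logarithm for non-positive channels is needed. The exponents $1/21$ and $1/14$ and the degree of the polynomial are not optimized. The sources in the lower bound are blockwise and need not be stationary.

## 4. Conclusion

For positive channels, the range of lookahead covered by the filtering bound of [1] can be extended from $o(1/\varepsilon)$ to $o(1/\varepsilon^2)$, and no further in the worst case. With a vanishing fraction of extra lookahead, polynomially many calls to the same SPA attain this entire range.

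## Appendix A. Proofs: Relaxation

### A.1 Preliminaries

Since $\eta\le1$ and $B\ge1$, we have $1\le\log(B+2)\le g\eta\le g$. Consequently,
$$Lk\le2\rho^4\sqrt m\le M/2,\qquad \mathbb EG^2=2g^2+g\le3g^2,\qquad \frac{L^2g^2}{M}=\frac{Mg^2}{m}=g\rho^6.\tag{3}$$
The level $\tau$ takes at most $B+2$ values, and
$$\log Q(Z)-M-1\le\tau\le\log Q(Z)-M.$$
We will use $(x-y)_+\le x^2/(4y)$ for $y>0$. Also, for any PMF $\mu$,
$$\mathbb E\big(\log(\mu/P)(Z)\big)_+\le\mathbb E\,(\mu/P)(Z)\le1.\tag{4}$$

**Fact A.1 (Overwriting is masked by noise).** *Overwrite the coordinates of $Z$ by $*$ independently, each with probability at most $\delta$. The resulting law $P'$ satisfies $D(P'\|P)\le m\delta^2/\alpha$. Moreover,*
$$\mathsf H^2\triangleq\sum_z\big(\sqrt{PR(z)}-\sqrt{P(z)}\big)^2\le\frac{2g^2}{\alpha m}.$$

*Proof.* The $\chi^2$ divergence of $(1-\delta)\Pi(x,\cdot)+\delta\mathbf 1_*$ from $\Pi(x,\cdot)$ is $\delta^2(1/\Pi(x,*)-1)\le\delta^2/\alpha$. Relative entropy is at most $\chi^2$. Summing over coordinates given $X$ and applying data processing proves the first claim.

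The variable $G$ is Poisson with a random mean $T$, where $T$ is exponential with mean $g$. Given $T$, coordinates are overwritten independently with probability $1-e^{-T/m}\le T/m$. By convexity,
$$\mathsf H^2\le D(PR\|P)\le\frac{\mathbb ET^2}{\alpha m}=\frac{2g^2}{\alpha m}.\qquad∎$$

**Fact A.2 (A reference law).** *There is a positive PMF $P^\circ\ge P/e$ such that changing one coordinate changes $\log P^\circ$ by at most $L$.*

*Proof.* For positive channels, take $P^\circ=P$. Otherwise, replace each coordinate of $Z$ by a uniform symbol with probability $1/(m+1)$, and take the resulting law. With probability at least $1/e$ nothing is replaced, and every entry of the one-symbol kernel is at least $1/((m+1)A)$. ∎

**Fact A.3 (Gibbs' inequality after truncation).** *Let $Y$ be jointly distributed with $Z$, at random Hamming distance $d$ from it. Then*
$$H(Y)+\mathbb Ef_\tau(Y)\le3+\mathbb E(Ld-M)_+.$$

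*Proof.* We have
$$f_\tau(Y)\le\log(Q+P^\circ)(Y)+\big(\tau-\log P^\circ(Y)\big)_+.$$
By Gibbs' inequality, the first term has mean at most $\log2-H(Y)$. Since $\log P^\circ(Y)\ge\log P(Z)-1-Ld$, the second is at most
$$1+\big(\log(Q/P)(Z)\big)_++(Ld-M)_+.$$
Now apply (4). ∎

### A.2 Proof of Lemma 2.3

**A: Dissipation.** Given $\tau$, the sampler is the random-scan Gibbs sampler for the fixed law $\nu\propto e^U$. Up to a constant independent of $s$, $\Gamma_s$ is the expected divergence from $\nu$ of the law of $Y^{(s)}$ given $\tau$.

By the chain rule, resampling coordinate $i$ lowers this by exactly $\mathbb ED(p_i^{(s)}\|b_i^{(s)})$. Averaging over $i$ and using convexity of relative entropy,
$$\Gamma_{s+1}\le\Gamma_s-\xi_s.\tag{5}$$

**B: The initial value.** Obtain $Z'$ from $Z$ by $G$ applications of $K$. The support of $P$ is closed under overwriting by $*$, so $P(Z')>0$. Since $H(Z\mid\tau)\ge H(Z)-\log(B+2)$,
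$$\Gamma_0\le\log(B+2)+\mathbb E\log\frac{P(Z)}{P(Z')}+\mathbb E\big[\log P(Z')-f_\tau(Z')\big].\tag{6}$$

By (2), the middle term of (6) equals $g\,\mathbb E_{PR}\,\chi$, where
$$\chi(z)=(\mathrm{Id}-K)\log P(z)=\frac1m\sum_i\log\frac{p_i(z_i\mid z_{-i})}{p_i(*\mid z_{-i})}.$$
Each $p_i$ is a mixture of rows of $\Pi$, so $p_i(*)\ge\alpha$. Thus $\chi'\triangleq\log(1/\alpha)-\chi$ is nonnegative. We have $\mathbb E_P\chi=\Phi$, and $\mathbb E_P\chi'^2\le C$ because $x\log^2x$ is bounded on $[0,1]$. Using $a^2-b^2\le2a(a-b)$ and Cauchy–Schwarz,
$$\mathbb E_{PR}\,\chi-\Phi=\sum_z\chi'(z)\big(P(z)-PR(z)\big)\le2\,(\mathbb E_P\chi'^2)^{1/2}\,\mathsf H\le C\rho.$$

For the last term of (6), write $F=\log(P/Q)$. By (4), $\mathbb EF_+(Z)\le\Delta+1$. Since $\log P(Z')\le1+\log P^\circ(Z)+LG$,
$$\log P(Z')-\tau\le2M+\Theta,$$
where
$$\Theta\triangleq2+\big(\log(P^\circ/P)(Z)\big)_++F_+(Z)+(LG-M)_+.$$
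By (3) and (4), $\mathbb E\Theta\le\Delta+4+g\rho^6$. Furthermore,
$$\log P(Z')-f_\tau(Z')=\min\{F(Z'),\,\log P(Z')-\tau\}\le\min\{F_+(Z'),2M\}+\Theta.$$
The pointwise inequality $PR\le2P+2(\sqrt{PR}-\sqrt P)^2$ gives
$$\mathbb E\min\{F_+(Z'),2M\}\le2(\Delta+1)+4M\mathsf H^2\le2(\Delta+1)+Cg\rho^6.$$
Substituting into (6) yields $\Gamma_0\le g(\Phi+C(\rho+\eta))$. In particular $\Gamma_0\le Cg$, since $\Phi\le\log(1/\alpha)$.

**C: The final value.** Obtain $Y'$ from $Y^{(k)}$ by $G$ applications of $K$. The overwritten set $O$ is independent of $Y^{(k)}$ and has mean size at most $g$. Hence
$$H(Y')\ge H(Y'\mid O)\ge H(Y^{(k)})-g\log A.$$
The distance from $Y'$ to $Z$ is at most $k+G$. Fact A.3 and (3) give
$$\Gamma_k\ge H(Y')-H(Y^{(k)})-3-\mathbb E(LG-M/2)_+\ge-Cg.$$

Summing (5) now gives $\frac1k\sum_{s<k}\xi_s\le Cg/k\le C\rho^2$. ∎

### A.3 Proof of Lemma 2.4

Write $Y=Y^{(s)}$. By the definition of $b_i$ and (2), the left side of the lemma equals
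$$\mathbb E\big[U(Y)-U(Y^{J\to*})\big]=\mathbb E\big[(\mathrm{Id}-K)Rf_\tau(Y)\big]=\frac{\mathbb Ef_\tau(Y)-\mathbb EU(Y)}g.$$
Since $Y$ is within distance $k$ of $Z$ and $Lk\le M$, Fact A.3 gives $\mathbb Ef_\tau(Y)\le3-H(Y\mid\tau)$. The displayed quantity is therefore at most
$$\frac{\Gamma_s+3}{g}\le\frac{\Gamma_0+3}{g}.$$
Apply Lemma 2.3 and $1/g\le\eta$. ∎

### A.4 Proof of Lemma 2.5

**A: The edits carry little information.** Write $Y=Y^{(s)}$. Let $V$ be the set of coordinates selected in the first $s$ steps, and put $W=(\tau,V,Z_V,Y_V)$. The set $V$ is independent of $Z$ and has size at most $k$, so
$$I(W;Z)\le\log(B+2)+2k\log A.$$
Given $W$, the strings $Y$ and $Z$ determine each other coordinate by coordinate. Thus $H(Y\mid W)=H(Z\mid W)$. Also,
$$H(Y)\le-\mathbb E\log P^\circ(Y)\le H(Z)+1+Lk.$$
Hence $I(W;Y)\le I(W;Z)+1+Lk$, and by (3),
$$\max\{I(W;Z),\,I(W;Y)\}\le C\rho^4\sqrt m.\tag{7}$$

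**B: Hiding coordinates.** Let $\delta$ be uniform on $[0,\delta_0]$, where $\delta_0=\rho^2/\sqrt m$. Let $S$ contain each index other than $J$ independently with probability $1-\delta$. Take $\omega=(J,\delta,S)$ independent of $(Z,Y,W)$. We claim that
$$I(W;Y_J\mid Y_S,\omega)\le\frac{I(W;Y)}{m\delta_0}\le C\rho^2,\tag{8}$$
and likewise with $Z$ in place of $Y$.

Let $S_x\subseteq\{1,\dots,m\}$ contain each index independently with probability $1-x$, and set $a(x)=I(W;Y_{S_x}\mid S_x)$. This quantity is multilinear in the individual inclusion probabilities, so
$$-a'(x)=\sum_iI\big(W;Y_i\mid Y_{S_x\setminus\{i\}},S_x\big).$$
Integrating over $[0,\delta_0]$ and using (7) proves (8).

Now define
$$\begin{aligned}\bar p&=\Pr(Y_J=\cdot\mid Y_S,\tau,\omega),& r&=\Pr(Y_J=\cdot\mid Y_S,W,\omega),\\ \tilde p&=\Pr(Z_J=\cdot\mid Z_S,\omega),& r'&=\Pr(Z_J=\cdot\mid Z_S,W,\omega).\end{aligned}$$
By the tower property, $\bar p$ is a conditional expectation of $p_J^{(s)}$, and $\tilde p$ is one of $p_J$. Since $\tau$ is part of $W$, (8) gives
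$$\mathbb ED(r\|\bar p)\le C\rho^2,\qquad \mathbb ED(r'\|\tilde p)\le C\rho^2.$$
The PMFs $r$ and $r'$ condition on the same information. They coincide unless $J\in V$, an event of probability at most $k/m\le\rho^2$. On that event both are point masses, so $h(r)=h(r')$ always.

Also, $\mathbb Eh(\bar p)=\mathbb Eh(r)+\mathbb ED(r\|\bar p)$ and $\mathbb Eh(r')\le\mathbb Eh(\tilde p)$. Together with Pinsker's inequality, these facts give
$$\mathbb E\|\bar p-\tilde p\|_1^2\le C\rho^2,\qquad \mathbb Eh(\bar p)\le\mathbb Eh(\tilde p)+C\rho^2.\tag{9}$$

**C: Restoring the hidden coordinates.** Obtain $Z^*$ from $Z$ by overwriting the coordinates outside $S\cup\{J\}$ by $*$. Given $(J,\delta)$, its law is within total variation $C\rho^2$ of $P$, by Fact A.1 and Pinsker's inequality.

Let $e_a$ be the unit vector at $a$. The PMF $p_J(\cdot\mid Z^*_{-J})$ is a function of $(Z_S,\omega)$, and $Z_J^*=Z_J$. Therefore
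$$\mathbb E\|e_{Z_J}-\tilde p\|_2^2\le\mathbb E\|e_{Z_J^*}-p_J(\cdot\mid Z^*_{-J})\|_2^2\le\mathbb E\|e_{Z_J}-p_J\|_2^2+C\rho^2.$$
By orthogonality of conditional expectations,
$$\mathbb E\|p_J-\tilde p\|_2^2\le C\rho^2.\tag{10}$$

If a random variable $x\ge0$ has mean $\bar x>0$ and standard deviation $\sigma$, Jensen's inequality gives
$$\mathbb E[x\log(x/\bar x)]\le\bar x\log(1+\sigma^2/\bar x^2)\le\sigma.$$
Apply this to each coordinate of $p_J$, conditionally on $(Z_S,\omega)$. With (10), it gives
$$\mathbb Eh(\tilde p)-\mathbb Eh(p_J)=\mathbb ED(p_J\|\tilde p)\le C\rho.$$
Combining this with (9) and (10) proves the lemma. ∎

### A.5 Proof of Theorem 2.2

Fix $s$, and abbreviate $p'=p_J^{(s)}$ and $b=b_J^{(s)}$. Let $\psi(x)=-\log x$ for $x\ge\alpha$, extended to $[0,\alpha]$ by its tangent line. Then $\psi$ is convex, is $(1/\alpha)$-Lipschitz, and satisfies $\psi\le-\log$. Put
$$\phi(p)=-h(p)+\psi(p(*)).$$
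Since $p_J(*)\ge\alpha$, we have $\mathbb E\phi(p_J)=\Phi$.

The PMF $b$ is a function of $(J,Y^{(s)}_{-J},\tau)$. Hence the left side of Lemma 2.4 equals
$$\mathbb E\big[-h(p')-D(p'\|b)-\log b(*)\big].$$
Using $-\log b(*)\ge\psi(p'(*))-\|b-p'\|_1/\alpha$ and Pinsker's inequality, we obtain
$$\mathbb E\phi(p')\le\Phi+C(\rho+\eta)+\xi_s+C\sqrt{\xi_s}.$$
In the other direction, Jensen's inequality for $\psi$ and Lemma 2.5 give
$$\mathbb E\phi(p')\ge\mathbb E\phi(\bar p)+\mathbb ED(p'\|\bar p)\ge\Phi-C\rho+\mathbb ED(p'\|\bar p).$$
Therefore $\mathbb ED(p'\|\bar p)\le C(\rho+\eta+\xi_s+\sqrt{\xi_s})$. Passing from $b$ through $p'$ and $\bar p$ to $p_J$,
$$\mathbb E\|b-p_J\|_1^2\le C\big(\rho+\eta+\xi_s+\sqrt{\xi_s}\big).$$
Averaging over $s$ and applying Lemma 2.3 proves the first claim.

For the sampled version, the range of $f_\tau$ has length at most $B$. Each estimate of $U$ thus has mean absolute error at most $1/\sqrt m$. The softmax map is $2$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

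The exact and sampled chains can therefore be coupled to agree except with probability $Ck/\sqrt m\le C\rho$. The final estimates add mean squared error at most $C/\sqrt m$, which is at most $C\rho$ because $g\ge1$. ∎

## Appendix B. Proofs: Discrete Filtering

### B.1 From Conditionals to Decisions

Let $p$ be the true law of $Z_t$ given some set of other observations. Let $b$ be a PMF computed from those observations, $Z_t$ and independent randomness. By memorylessness, the posterior of $X_t$ is
$$x\mapsto\frac{\Pi(x,Z_t)(\Pi^\dagger p)(x)}{p(Z_t)}.$$
Replacing $p$ by $b$ changes each objective in (1) by at most $C\Lambda_{\max}\|b-p\|_1$. The conditional excess of (1) over the Bayes decision is therefore at most
$$C\Lambda_{\max}\min\{1,\ \|b-p\|_1/p(Z_t)\}.\tag{11}$$
We have $\min\{1,x\}\le x^{2/3}$ and $\mathbb E[1/p(Z_t)]\le A$. By Hölder's inequality, the expected excess is at most
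$$C\Lambda_{\max}\big(\mathbb E\|b-p\|_1^2\big)^{1/3}.\tag{12}$$

### B.2 Blocks and Windows

Cover $\{1,\dots,n\}$ by $\lceil n/m\rceil$ intervals of length $m$, consecutive except that the last may overlap its predecessor. Each time $t$ is estimated in one block containing it.

To the block starting at $a$, attach a *window* $[a,e]$. Take $e=a+m-1+\ell$ for Theorem 3.1, and $e=a+\ell$ for Theorem 3.2. Each window contains its block, has length at most $2\ell$, and ends by time $n+\ell$. Each time lies in at most $4\ell/m$ windows.

The *context* of a block consists of all other symbols of $Z^e$. Given the context, the block is the output of $\Pi$ for some input law, so Section 2 applies.

Let $Q'$ be the SPA obtained by mixing each prediction of $Q$ with the uniform PMF, giving the latter weight $1/(2\ell+1)$. Define
$$f(y)=\sum_{j=a}^e\log Q'(z_j\mid z^{j-1}),$$
where $z$ is the observed string with the block replaced by $y$. Up to a constant, $f$ is the log of the $Q'$-conditional law of the block given its context. It costs at most $2\ell$ calls, and we may take $B=2\ell\log((2\ell+1)A)$. By Section 2.3, the number of calls per symbol is
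$$O(B^2m\ell)=O(\ell^4\log^2(2\ell)).$$

Put $d_j=\mathbb ED(P_{Z_j\mid Z^{j-1}}\|Q_{Z_j\mid Z^{j-1}})$, so that $\sum_jd_j\le n\varepsilon$. Passing to $Q'$ increases each $d_j$ by at most $1/(2\ell)$. By the chain rule, a block's divergence $\Delta$, averaged over its context, is at most $1+\sum_{j=a}^ed_j$. Its average over blocks is therefore at most $1+4\ell\varepsilon$.

Choose $\rho=\min\{\frac12,u^{1/7}\}$, with $u$ as in Theorem 3.1. The average of $\eta$ is at most $Cu/\rho^6$. Let $p_t$ be the law of $Z_t$ given the rest of $Z^e$. Theorem 2.2 yields
$$\frac1n\sum_{t=1}^n\mathbb E\|b_t-p_t\|_1^2\le Cu^{1/7}.\tag{13}$$
When $u^{1/7}>\frac12$, this bound holds trivially.

### B.3 Proof of Theorem 3.1

Apply (1) to $b_t$. For $t$ in the block, $t+\ell\le e<t+\ell+m$. The lookahead is therefore as claimed, and the Bayes decision from $Z^e$ has expected loss no larger than the benchmark. Combining (12), (13) and Jensen's inequality gives $\mathcal E\le C\Lambda_{\max}u^{1/21}$. ∎

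### B.4 Proof of Theorem 3.2

Take $m=\lceil\ell^{2/3}\rceil$. Now $e\le t+\ell$, and fewer than $m$ observations lie in $(e,t+\ell]$. Incorporate them by setting
$$b_t^+(c)\propto b_t(c)\,Q\big(Z_{e+1}^{t+\ell}\mid (Z^e)^{t\to c}\big),\qquad c\in\mathcal Z,$$
and apply (1) to $b_t^+$. This costs $O(m)$ further calls per symbol. All the probabilities involved are positive, since $P$ has full support and $D(P\|Q)$ is finite.

Let $p_t^+$ be the true law of $Z_t$ given the rest of $Z^{t+\ell}$, and let
$$F_t(z)=\log\frac{P(z_{e+1}^{t+\ell}\mid z^e)}{Q(z_{e+1}^{t+\ell}\mid z^e)}.$$
By Bayes' rule,
$$b_t^+(c)\propto p_t^+(c)\exp\Big(\log\frac{b_t(c)}{p_t(c)}-F_t(Z^{t\to c})\Big).$$
If $\|b_t-p_t\|_1\le\pi_{\min}/2$, then $|\log(b_t(c)/p_t(c))|\le C\|b_t-p_t\|_1$. The Lipschitz property of softmax then gives
$$\|b_t^+-p_t^+\|_1\le C\Big(\|b_t-p_t\|_1+\sum_c|F_t(Z^{t\to c})|\Big).$$
In the remaining case this inequality is trivial.

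The law of $Z^{t\to c}$ is at most $P/\pi_{\min}$ pointwise. Let $D_t=\mathbb EF_t(Z)=\sum_{j=e+1}^{t+\ell}d_j$. The mean negative part of a log-likelihood ratio is at most the total variation distance, so Pinsker's inequality gives
$$\mathbb E|F_t(Z)|\le D_t+\sqrt{2D_t}.$$
Moreover, $\frac1n\sum_tD_t\le m\varepsilon$. Since $p_t^+(Z_t)\ge\pi_{\min}$, (11) and (13) give
$$\mathcal E\le C\Lambda_{\max}\big(u^{1/14}+m\varepsilon+\sqrt{m\varepsilon}\big).$$
Both $u$ and $m\varepsilon$ are at most $C(\varepsilon\ell^{2/3}+\ell^{-1/3}\log2\ell)$. Together with $\mathcal E\le\Lambda_{\max}$, this proves the theorem. ∎

## Appendix C. Proofs: Lower Bound

### C.1 Proof of Theorem 3.3

Subtract $\min_{\hat x}\Lambda(x,\hat x)$ from each row of the loss. This does not change $\mathcal E$. Let $q$ be the output law for a uniform input, and let $Q$ be i.i.d. with marginal $q$. Let $r$ be the one-symbol Bayes risk for the uniform input. The common output and the nontriviality of $\Lambda$ imply $r>0$.

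Let $I_0$ and $\sigma^2$ be the mean and variance of $\log(\Pi(X,Z)/q(Z))$ for a uniform input. If $\sigma=0$, then $\Pi(x,*)=e^{I_0}q(*)$ for every $x$. Averaging over $x$ gives $I_0=0$, so all rows of $\Pi$ coincide, a contradiction. Thus $\sigma>0$.

Let $\zeta$ be standard normal, and set
$$a=\frac{2\Lambda_{\max}\sigma}{rw},\qquad \theta=\Pr(\zeta>a),\qquad N=\big\lceil e^{\ell I_0+a\sigma\sqrt\ell}\big\rceil.$$
For each of the first $n/\ell$ blocks of length $\ell$, independently draw a codebook of $N$ i.i.d. uniform words. Given the codebooks, the source sends an independent, uniformly indexed codeword in each block, followed by $\ell$ i.i.d. uniform symbols. For a block, write
$$\imath(x;z)=\sum_t\log\frac{\Pi(x_t,z_t)}{q(z_t)},$$
and let $\imath$ denote its value at the transmitted word and the observed output.

**A: Accuracy.** In a block, the likelihood ratio of the output law to $Q$ is the average of $e^{\imath(x;Z)}$ over the codewords. Given the transmitted word and $Z$, each other codeword's term has mean $1$. By Jensen's inequality, the expected divergence per block is at most
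$$\mathbb E\log(1+e^\imath/N)\le\log2+\mathbb E(\imath-\log N)_+.\tag{14}$$
By the central limit theorem and uniform integrability, the right side is $\sigma\sqrt\ell\,(\mathbb E(\zeta-a)_++o(1))$. Also $\mathbb E(\zeta-a)_+\le\theta/a$. By Markov's inequality, $Q$ fails to be $(w/\sqrt\ell)$-accurate with probability at most
$$\frac{\sigma\theta}{aw}+o(1)=\frac{r\theta}{2\Lambda_{\max}}+o(1).$$

**B: The filter.** Averaged over the codebooks, the input is i.i.d. uniform. The filter does not depend on the codebooks, so its average loss is at least $r$, whatever its lookahead.

**C: The benchmark.** The benchmark knows the codebooks and sees the whole current block. It does at least as well as the following rule. If exactly one codeword satisfies $\imath(x;Z)>\log N+\ell^{1/4}$, output the zero-loss decisions for that codeword. Otherwise use the one-symbol Bayes rule.

By Markov's inequality and a union bound, some untransmitted codeword passes the test with probability at most $e^{-\ell^{1/4}}$. The transmitted word passes with probability $\theta+o(1)$. The empirical loss of the one-symbol rule on a block tends to $r$ in probability. The average loss of the benchmark is therefore at most $r(1-\theta)+o(1)$.

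By B and C, the average excess loss is at least $r\theta-o(1)$. By A, codebooks for which $Q$ is not accurate contribute at most $r\theta/2+o(1)$ to this average. For large $\ell$, some choice of codebooks therefore makes $Q$ accurate and has $\mathcal E\ge r\theta/3$. All error terms are independent of $n$. ∎

### C.2 Proof of Remark 3.5

Use the same construction with $N=\lfloor(3/2)^\ell/20\rfloor$. Here $r=\frac12$, and $\imath=\ell\log(3/2)$ deterministically. By the left side of (14), the expected divergence per block is less than $4$ for large $\ell$. Thus $Q$ fails to be $(40/\ell)$-accurate with probability at most $\frac1{10}$.

Some untransmitted codeword is compatible with the output with probability at most $N(2/3)^\ell\le\frac1{20}$. The benchmark therefore has average loss at most $\frac1{20}$. Hence some source for which $Q$ is accurate has
$$\mathcal E\ge\tfrac12-\tfrac1{20}-\tfrac1{10}>\tfrac13.\qquad∎$$
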